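\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE\bf A Short Proof of the Predictor Formula for Maximal
Controlled Invariant Sets of Discrete-Time Linear Systems with Constant
Input Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a discrete-time linear system with additive disturbance and constant
input delay, Liu, Yang and Ozay expressed the maximal robust controlled
invariant set through that of a delay-free system for the predicted state.
In this paper, we prove their theorem directly from the definition of
invariance, by looking at a single transition. The main observation is that
the predictor maps every safe controlled invariant set of the delayed system
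to a safe controlled invariant set of the delay-free one. This replaces the
fixed-point iteration, the convergence assumption and the finite-time
forcing argument of the original proof, and it works for arbitrary nonempty
constraint sets. The same proof gives their extension to disturbance preview
no longer than the delay.
\end{abstract}

\section{Introduction}

A controller can keep a disturbed system safe forever precisely when the
state starts in the maximal robust controlled invariant subset of the safe
set. If inputs take effect only after $\tau$ steps, the state has to include
the $\tau$ pending inputs, and the classical iteration for computing this
set \cite{bertsekas} runs in a space whose dimension grows with the delay.

Liu, Yang and Ozay \cite[Theorem~1]{lyo} showed that linear systems escape
this growth. It suffices to find the maximal invariant set of a delay-free
auxiliary system, whose state is a $\tau$-step prediction, and to add
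explicit constraints for the first $\tau$ steps. They prove maximality by
contradiction. Assuming that the classical iteration converges to the
maximal invariant set, they show that the disturbance can force a violation
in bounded time from any state outside that set. They then transfer this
play from the auxiliary system to the delayed one and prolong it by $\tau$
steps. A version with disturbance preview \cite[Theorem~2]{lyo} is stated
with its proof omitted. We know of no other proof of either theorem.

The ingredients of our argument have a long history. Removing a delay by
prediction is Artstein's reduction \cite{artstein}. It has been combined
with tightened constraints in robust predictive control \cite{santos}, and
with barrier functions in continuous time \cite{jankovic,molnar}. Tightening
a constraint by one Minkowski difference per step is standard
\cite{kolmanovsky}. So is transporting invariance along a map that respects
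the dynamics, a basic use of simulation relations \cite{tabuada,reissig}.
Closer to our setting, \cite[Theorem~4]{automaton} projects the invariant
sets of a system with a one-step delay and a measured disturbance onto those
of a delay-free system. The auxiliary systems, the formulas and the
invariance-preserving input used below are those of \cite{lyo}. What we add
is the direct proof of maximality.

The contributions of this paper are the following:
\begin{itemize}
\item We prove \cite[Theorem~1]{lyo}, for linear dynamics with any constant
delay, from two one-step relations. No auxiliary proposition, limit or
convergence assumption is used, and the constraint sets may be any nonempty
sets (Section~\ref{sec:method}).
\item We check that both relations persist under a preview no longer than
the delay, which proves \cite[Theorem~2]{lyo} (Section~\ref{sec:preview}).
\item We solve an example of \cite{lyo} by hand, and give one with a
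non-closed input set where the convergence assumption fails
(Section~\ref{sec:examples}).
\end{itemize}

\textbf{Notation:} For a linear map $L$ and a set $Y$, let
$LY=\{Ly\mid y\in Y\}$. Minkowski sums are written with $\oplus$ or $\sum$,
and an empty sum of sets is $\{0\}$.\footnote{In \cite{lyo} an empty sum is
written $\emptyset$, which is to be read as an absent term.} The Minkowski
difference is $Y\ominus W=\{y\mid y+w\in Y\ \forall w\in W\}$. It satisfies
\begin{align}
Y\ominus(W\oplus W')=(Y\ominus W)\ominus W', \label{eq:mink}
\end{align}
since each side consists of the $y$ with $y+w+w'\in Y$ for all $w\in W$ and
$w'\in W'$.

\section{Preliminaries and Problem Statement}

We recall the one definition that the proof needs, and then describe the
delayed system.

\subsection{Maximal Controlled Invariant Set}

Let $x^+=f(x,u,d)$ be a system in which the input $u\in U$ is chosen before
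the disturbance $d\in D$ is seen. A subset $C$ of a safe set $X$ is
\emph{controlled invariant} if each $x\in C$ has an input $u\in U$ with
$f(x,u,d)\in C$ for every $d\in D$. This property is preserved by unions.
The union of all controlled invariant subsets of $X$ is therefore the
largest one, the \emph{maximal controlled invariant set} in $X$.

\subsection{Problem Statement}

Fix an integer $\tau\ge1$ and consider
\begin{align*}
x(t+1)=Ax(t)+Bu(t-\tau)+Fd(t)
\end{align*}
with safe set $X\subseteq\R^n$, input set $U\subseteq\R^m$ and disturbance
set $D$. These sets are polytopes in \cite{lyo}; here they are arbitrary
nonempty sets. Store the pending inputs, oldest first, in the augmented
state $z=(x,u_1,\dots,u_\tau)$. Its successor under $u$ and $d$ is
\begin{align}
\Sigma_{aug}:\ z^+=(Ax+Bu_1+Fd,\,u_2,\dots,u_\tau,\,u), \label{eq:aug}
\end{align}
and its safe set is $S=X\times U^\tau$.

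\begin{problem}
Express the maximal controlled invariant set of $\Sigma_{aug}$ in $S$
through that of a system on $\R^n$.
\end{problem}

\section{State Prediction and One-Step Relations}\label{sec:method}

We first recall the construction of \cite{lyo}. For $0\le k\le\tau$, put
$E_k=A^kF$ and define the $k$-step predictor and the tightened safe set by
\begin{align}
P_kz&=A^kx+\sum_{i=1}^{k}A^{k-i}Bu_i, \label{eq:P}\\
X_k&=X\ominus\sum_{j=0}^{k-1}E_jD. \label{eq:X}
\end{align}
In particular, $P_0z=x$ and $X_0=X$. Let $\widehat C$ be the maximal
controlled invariant set in $X_\tau$ of the system
\begin{align}
\Sigma_{aux}:\ y^+=Ay+Bu+E_\tau d \label{eq:aux}
\end{align}
on $\R^n$, where $u\in U$ and $d\in D$. The set in
\cite[Eq.~(17)]{lyo} is
\begin{align}
C_{ext}=\{z\in S\mid{}&P_kz\in X_k\text{ for }0\le k<\tau,\nonumber\\
&P_\tau z\in\widehat C\,\}. \label{eq:ext}
\end{align}

Now consider one transition. Writing $u_{\tau+1}=u$ and substituting
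\eqref{eq:aug} into \eqref{eq:P} gives
\begin{align*}
P_kz^+=A^{k+1}x+\sum_{i=1}^{k+1}A^{k+1-i}Bu_i+E_kd,
\end{align*}
that is,
\begin{align}
P_kz^+&=P_{k+1}z+E_kd \qquad (0\le k<\tau), \label{eq:shift}\\
P_\tau z^+&=AP_\tau z+Bu+E_\tau d. \label{eq:top}
\end{align}
By \eqref{eq:mink}, $X_{k+1}=X_k\ominus E_kD$. So \eqref{eq:shift} shows
that, for any $z$, any $u$ and $0\le k<\tau$,
\begin{align}
P_{k+1}z\in X_{k+1}\iff P_kz^+\in X_k\ \ \forall d\in D. \label{eq:key}
\end{align}
The proof rests on the two relations \eqref{eq:top} and \eqref{eq:key}.

\begin{theorem}\label{thm:1}
For any $\tau\ge1$ and any nonempty sets $X$, $U$, $D$, the maximal
controlled invariant set of $\Sigma_{aug}$ in $S$ equals $C_{ext}$.
\end{theorem}

\begin{proof}
\emph{Invariance.} Let $z\in C_{ext}$. Since $P_\tau z\in\widehat C$, by
\eqref{eq:top} some $u\in U$ gives $P_\tau z^+\in\widehat C$ for all
$d\in D$. Since $\widehat C\subseteq X_\tau$, the left side of
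\eqref{eq:key} holds for every $k<\tau$, and hence so does the right side.
The case $k=0$, together with $u_2,\dots,u_\tau,u\in U$, gives $z^+\in S$.
Thus $z^+\in C_{ext}$ for all $d\in D$.

\emph{Maximality.} Let $C\subseteq S$ be controlled invariant. For each
$z\in C$, take $u\in U$ with $z^+\in C$ for all $d\in D$. We have
$P_0C\subseteq X_0$, and \eqref{eq:key}, read from right to left, shows that
$P_kC\subseteq X_k$ implies $P_{k+1}C\subseteq X_{k+1}$. Hence
$P_kC\subseteq X_k$ for all $k\le\tau$. By \eqref{eq:top}, the same input
takes $\Sigma_{aux}$ from $P_\tau z$ to $P_\tau z^+\in P_\tau C$ for all
$d\in D$. So $P_\tau C$ is a controlled invariant subset of $X_\tau$, and
therefore $P_\tau C\subseteq\widehat C$. Thus $C\subseteq C_{ext}$.
\end{proof}

The first paragraph is a condensed form of the invariance argument in
\cite{lyo}. The second replaces \cite[Proposition~1]{lyo}, the convergence
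assumption behind it, and the multi-step game built on it. It also proves
that the constraints with $k<\tau$ are necessary, a step that \cite{lyo}
leaves to the reader.

The first paragraph does not use the maximality of $\widehat C$, so it
yields \cite[Corollary~1]{lyo} as well.

\begin{corollary}
If $\widehat C$ in \eqref{eq:ext} is replaced by any controlled invariant
set of $\Sigma_{aux}$ in $X_\tau$, the resulting subset of $S$ is controlled
invariant for $\Sigma_{aug}$.
\end{corollary}

\section{Extension to Systems with Preview}\label{sec:preview}

Let $1\le p\le\tau$ and consider
\begin{align*}
x(t+1)=Ax(t)+Bu(t-\tau)+F_0d_0(t)+F_pw(t).
\end{align*}
Here $d_0(t)\in D_0$ is unseen, while $w(t),\dots,w(t+p-1)\in D_p$ are known
at time $t$. The augmented state is now
$z=(x,u_1,\dots,u_\tau,w_1,\dots,w_p)$, with safe set
$S_p=X\times U^\tau\times D_p^p$. The unseen disturbance is the pair
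$d=(d_0,w_{p+1})\in D=D_0\times D_p$, and
\begin{align*}
\Sigma_{aug}^{prev}:\ z^+=(&Ax+Bu_1+F_0d_0+F_pw_1,\\
&u_2,\dots,u_\tau,u,\ w_2,\dots,w_{p+1}).
\end{align*}

\begin{problem}
Express the maximal controlled invariant set of $\Sigma_{aug}^{prev}$ in
$S_p$ through that of a system on $\R^n$.
\end{problem}

Only the maps $P_k$ and $E_k$ need to change. For $0\le k\le\tau$, set
\begin{align*}
P_kz&=A^kx+\sum_{i=1}^{k}A^{k-i}Bu_i
      +\sum_{i=1}^{\min\{k,p\}}A^{k-i}F_pw_i,\\
E_kd&=\begin{cases}
A^kF_0d_0, & k<p,\\
A^kF_0d_0+A^{k-p}F_pw_{p+1}, & k\ge p.
\end{cases}
\end{align*}
With these maps, \eqref{eq:X} becomes
\begin{align*}
X_k=X\ominus\Big(\sum_{j=0}^{k-1}A^jF_0D_0\oplus
\sum_{j=0}^{k-p-1}A^jF_pD_p\Big),
\end{align*}
and \eqref{eq:aux} becomes
\begin{align*}
\Sigma_{aux}^{prev}:\ y^+=Ay+Bu+A^\tau F_0d_0+A^{\tau-p}F_pw_{p+1}.
\end{align*}
Let $\widehat C_p$ be the maximal controlled invariant set of this system in
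$X_\tau$. Define $C_{p,ext}$ by \eqref{eq:ext}, with $S_p$ and
$\widehat C_p$ in place of $S$ and $\widehat C$. This is the set in
\cite[Eq.~(29)]{lyo}.

\begin{theorem}\label{thm:2}
For $1\le p\le\tau$ and any nonempty sets $X$, $U$, $D_0$, $D_p$, the
maximal controlled invariant set of $\Sigma_{aug}^{prev}$ in $S_p$ equals
$C_{p,ext}$.
\end{theorem}

\begin{proof}
With $u_{\tau+1}=u$, substitution gives
\begin{align*}
P_kz^+={}&A^{k+1}x+\sum_{i=1}^{k+1}A^{k+1-i}Bu_i\\
&+\sum_{i=1}^{\min\{k,p\}+1}A^{k+1-i}F_pw_i+A^kF_0d_0 .
\end{align*}
The second sum reaches $i=p+1$ exactly when $k\ge p$, so the terms in $d_0$
and $w_{p+1}$ add up to $E_kd$. The other terms add up to $P_{k+1}z$ if
$k<\tau$. If $k=\tau$, they add up to $AP_\tau z+Bu$, because $p\le\tau$.
Hence \eqref{eq:shift} and \eqref{eq:top} hold, and \eqref{eq:key} follows
as before. The proof of Theorem~\ref{thm:1} now applies word for word,
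except that to conclude $z^+\in S_p$ we also note that
$w_2,\dots,w_{p+1}\in D_p$.
\end{proof}

Again the invariance part does not use maximality, which gives
\cite[Corollary~2]{lyo}.

\begin{corollary}
If $\widehat C_p$ in the definition of $C_{p,ext}$ is replaced by any
controlled invariant set of $\Sigma_{aux}^{prev}$ in $X_\tau$, the resulting
subset of $S_p$ is controlled invariant for $\Sigma_{aug}^{prev}$.
\end{corollary}

\section{Examples}\label{sec:examples}

The examples illustrate the theorems and play no part in their proofs.

\subsection{A Scalar System with Preview}

The system in \cite[Section~V-A]{lyo} is
\begin{align*}
x(t+1)=1.5x(t)+u(t-\tau)+w(t)
\end{align*}
with $|x|\le32$, $|u|\le20$ and $|w|\le2$, where $w$ is previewed for $p$
steps, $0\le p\le\tau$. Put $a=1.5^{\tau-p}$. Then $E_\tau D=[-2a,2a]$ and
$X_\tau=\{y: |y|\le r\}$, where $r=36-4a$.

A nonempty controlled invariant subset of $X_\tau$ contains a translate of
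$[-2a,2a]$. This requires $2a\le r$, that is, $a\le6$. Conversely, if
$a\le6$, each $y\in X_\tau$ has an input with
\begin{align*}
|1.5y+u|\le\max\{0,\,34-6a\}\le36-6a=r-2a,
\end{align*}
so $X_\tau$ itself is controlled invariant. In that case $0\in X_k$ for all
$k\le\tau$, and $z=0$ satisfies the constraints in \eqref{eq:ext}.

Since $1.5^4<6<1.5^5$, Theorems~\ref{thm:1} and~\ref{thm:2} show that the
maximal invariant set of the augmented system is nonempty exactly when
$\tau-p\le4$. This agrees with the minimal previews found numerically in
\cite[Table~I]{lyo}.

\subsection{A System Where the Convergence Assumption Fails}

In the classical iteration, $V_0$ is the safe set, and $V_{k+1}$ consists of
the safe states that some input sends into $V_k$ for every disturbance. The
assumption in \cite{lyo} is that $\bigcap_kV_k$ is the maximal controlled
invariant set. This holds for compact constraint sets \cite{bertsekas},
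where our gain is only a simpler argument. It can fail otherwise.

Take $A=2$, $B=1$, $F=0$, $X=[0,1]$ and $U=(0,1]$. The auxiliary system is
$y^+=2y+u$ with safe set $[0,1]$, and $V_k=[0,2^{-k})$ for $k\ge1$. Thus
$\widehat C\subseteq\bigcap_kV_k=\{0\}$. No input keeps the state at $0$, so
$\widehat C=\emptyset$. From $0$, however, the controller can stay safe for
any prescribed number of steps, so the bounded forcing time used in
\cite{lyo} does not exist. Theorem~\ref{thm:1} still applies, and shows that
$\Sigma_{aug}$ has no nonempty controlled invariant set in $S$.

\section{Conclusions}

For linear systems with a constant input delay, the formula of Liu, Yang and
Ozay follows from two facts about a single transition. The predictor carries
the augmented dynamics to the auxiliary dynamics, and each tightened
constraint holds now exactly when the preceding one is sure to hold at the
next step. These facts give both invariance and maximality, without preview
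or with a preview no longer than the delay. Longer previews and time-varying
delays are not treated here.

\end{document}
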